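# Inertial subgradient extragradient algorithms for generalized equilibria systems with an asymptotically nonexpansive constraint: near-optimal fixed-point residuals and the role of the decay condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a strongly monotone variational inequality in a real Hilbert space, constrained by a system of generalized equilibria, a pseudomonotone variational inequality and a common fixed-point problem. One constraint mapping $S$ is asymptotically nonexpansive: $S^n$ is $(1+\varpi_n)$-Lipschitz, with $\varpi_n\downarrow0$. The hypotheses on the data are those of Ceng, Chen, Liou and Yin (2024). We give two algorithms that converge strongly with no assumption on their iterates. After $N$ evaluations of $S$, their output $v$ satisfies $\|v-Sv\|\le N^{-1+o(1)}$, however slowly $\varpi_n$ decays. If $\sum_n\sqrt{\varpi_n}/n<\infty$, this residual is $o(1/N)$, which is optimal for deterministic methods in infinite dimensions, even for nonexpansive $S$. The parameters of the first algorithm must be matched to the decay of $\varpi_n$. The second uses no information on $\varpi_n$, but needs a known regularity bound for the constraints. Such a bound is automatic when $S$ leaves the solution set of the other constraints invariant. We prove that, in infinite dimensions, no deterministic method converges on all instances when both kinds of information are missing.

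**Keywords:** system of generalized equilibrium problems; asymptotically nonexpansive mapping; subgradient extragradient algorithm; fixed-point residual; oracle complexity

**Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25

## 1. Introduction

In this paper, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. We write $\mathrm{Fix}(T)$ for the set of fixed points of a mapping $T$, and $d(x,Y)$ for the distance from $x$ to a set $Y$.

An equilibrium of a bifunction $\Theta:C\times C\to\mathbf R$ is a point $x\in C$ with $\Theta(x,y)\ge0$ for all $y\in C$. The usual conditions on $\Theta$ are that, for all $u,v,w\in C$:

(H1) $\Theta(v,v)=0$;

(H2) $\Theta(v,w)+\Theta(w,v)\le0$;

(H3) $\limsup_{t\downarrow0}\Theta((1-t)v+tu,w)\le\Theta(v,w)$;

(H4) $\Theta(v,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1.** *[2, 9] Let (H1)–(H4) hold and let $\alpha>0$. For each $x\in H$, exactly one point $y=T^\Theta_\alpha x$ of $C$ satisfies $\Theta(y,z)+\frac1\alpha\langle z-y,y-x\rangle\ge0$ for all $z\in C$. The mapping $T_\alpha^\Theta$ is firmly nonexpansive.*

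The choice $\Theta(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality problem, whose solution set is written $\mathrm{VI}(C,A)$.

Ceng and Yao [7] considered the system of generalized equilibrium problems: find $(x,y)\in C\times C$ such that

$$\begin{cases}\Theta_1(x,u)+\langle B_1y,u-x\rangle+\frac1{\alpha_1}\langle x-y,u-x\rangle\ge0,&\forall u\in C,\\ \Theta_2(y,v)+\langle B_2x,v-y\rangle+\frac1{\alpha_2}\langle y-x,v-y\rangle\ge0,&\forall v\in C.\end{cases}\tag{1.1}$$

**Lemma 1.2.** *[7] For $i=1,2$, let $\Theta_i$ satisfy (H1)–(H4), let $B_i:H\to H$ be $\beta_i$-inverse strongly monotone, and let $0<\alpha_i\le2\beta_i$. Then*
$$G:=T^{\Theta_1}_{\alpha_1}(I-\alpha_1B_1)T^{\Theta_2}_{\alpha_2}(I-\alpha_2B_2)$$
*is nonexpansive. A pair $(x,y)$ solves (1.1) if and only if $x\in\mathrm{Fix}(G)$ and $y=T^{\Theta_2}_{\alpha_2}(I-\alpha_2B_2)x$.*

A mapping $S:H\to H$ is asymptotically nonexpansive [11] if there are numbers $\varpi_n\ge0$ with $\varpi_n\to0$ and

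$$\|S^nx-S^ny\|\le(1+\varpi_n)\|x-y\|,\qquad\forall x,y\in H,\ n\ge1.\tag{1.2}$$

Given such a mapping and nonexpansive mappings $S_1,\dots,S_{N_0}$, put

$$\Omega:=\bigcap_{r=1}^{N_0}\mathrm{Fix}(S_r)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A),\qquad\Delta:=\Omega\cap\mathrm{Fix}(S).$$

For a Lipschitz, strongly monotone operator $D$, we consider the hierarchical variational inequality

$$\text{find }u^\dagger\in\Delta\text{ such that }\langle Du^\dagger,p-u^\dagger\rangle\ge0,\quad\forall p\in\Delta.\tag{1.3}$$

Building on [4, 6], Ceng, Chen, Liou and Yin [5] treated (1.3) with $D=\alpha F-f$, where $F$ is Lipschitz and strongly monotone and $f$ is a contraction. Their two implicit inertial algorithms use steepest-descent weights $\rho_n$ subject to the *decay condition*

$$\varpi_n/\rho_n\to0.\tag{1.4}$$

Their main result [5, Theorem 3.1] is the equivalence

$$x_n\to u^\dagger\quad\Longleftrightarrow\quad S^{n+1}x_n-S^nx_n\to0\ \text{ and }\ x_{n+1}-x_n\to0.\tag{1.5}$$

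It does not assert that either side holds, and it gives no rate.

For a single mapping, conditions like those on the right of (1.5) can be avoided by using Cesàro means [22] or hybrid projections [13]. Two further questions remain.

The first concerns speed. For nonexpansive $S$, Halpern's iteration gives $\|x-Sx\|=O(1/N)$ after $N$ evaluations [17, 20], and this order is optimal [19]. The recent bounds for Lipschitz mappings in [3] do not exploit the behavior of the powers $S^n$. Under (1.2), the closest result we know is due to Kohlenbach and Leuştean [15]. If $\sum\varpi_n<\infty$, the Mann iteration of Schu [21] reaches residual $\epsilon$ within $O(\epsilon^{-2})$ steps. Since step $n$ evaluates $S^n$, this amounts to residual $O(N^{-1/4})$ after $N$ evaluations.

The second concerns (1.4). The strongly convergent methods in [5, 6, 13, 22] all tie their parameters to $\{\varpi_n\}$. The ergodic theorem of Hirano and Takahashi [12] needs no such link, but it gives only weak convergence and does not select a prescribed fixed point.

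The purpose of this paper is to address both questions for problem (1.3), under the hypotheses of [5] on the data.

- Under a condition that includes (1.4), Theorem 3.1 gives strong convergence to $u^\dagger$ with $S$-residual at most $N^{-1+o(1)}$. The residual is $o(1/N)$ if $\{\varpi_n\}$ is nonincreasing and $\sum\sqrt{\varpi_n}/n<\infty$.
- Theorem 3.2 gives the same conclusions without any decay condition, provided a regularity bound for the pair $(\Omega,\mathrm{Fix}(S))$ is known.
- Theorem 3.3 shows, for deterministic methods in infinite dimensions, that the decay condition cannot simply be deleted. It also shows that $o(1/N)$ is optimal, and that no rate independent of $\{\varpi_n\}$ holds for all the constraints together.

## 2. Preliminaries

An operator $T:H\to H$ is called

- $\eta$-strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$;
- $\beta$-inverse strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2$;
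- pseudomonotone if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$.

Here $x,y$ range over $H$, and $\eta,\beta>0$. The metric projection onto $C$ is $P_C$. We use the following standard facts.

(a) $\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2$.

(b) If $\bar x=\frac1m\sum_{i=1}^mx_i$, then $\frac1m\sum_{i=1}^m\|w-x_i\|^2-\|w-\bar x\|^2$ does not depend on $w$.

(c) If $x_n\rightharpoonup z$ and $\|x_n-z\|\to R$, then $\|x_n-w\|^2\to R^2+\|z-w\|^2$ for every $w$.

(d) If $T$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.

(e) The fixed-point set of an asymptotically nonexpansive mapping is closed and convex [11]. So is $\mathrm{VI}(C,A)$ when $A$ is continuous and pseudomonotone [10].

Fix $\gamma>0$ and $\ell,\nu\in(0,1)$. The subgradient extragradient step [8] with line search at a point $q_n$ is

$$\begin{aligned}y_n&=P_C(q_n-\zeta_nAq_n),\qquad z_n=P_{C_n}(q_n-\zeta_nAy_n),\\ C_n&=\{y\in H:\langle q_n-\zeta_nAq_n-y_n,y-y_n\rangle\le0\},\end{aligned}\tag{2.1}$$

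where $\zeta_n$ is the largest number in $\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $\zeta_n\|Aq_n-Ay_n\|\le\nu\|q_n-y_n\|$.

**Lemma 2.1.** *([5], Lemma 3.1, inequality (3.3) and the proof of Lemma 3.3.) Let $A:H\to H$ be $L$-Lipschitz and pseudomonotone, and suppose that $\|Ax\|\le\liminf\|Ax_n\|$ whenever $x_n\rightharpoonup x$. Then $\min\{\gamma,\nu\ell/L\}\le\zeta_n\le\gamma$, and*

$$\|z_n-p\|^2\le\|q_n-p\|^2-(1-\nu)\|q_n-y_n\|^2,\qquad\forall p\in\mathrm{VI}(C,A).\tag{2.2}$$

*If $q_n\rightharpoonup z$ and $q_n-y_n\to0$ along a subsequence, then $z\in\mathrm{VI}(C,A)$.*

**Lemma 2.2.** *[23] Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\omega_n)V_n+\omega_n\nu_n$ for large $n$, where $\omega_n\in[0,1]$ and $\sum\omega_n=\infty$. If $\limsup\nu_n\le\bar\nu$ with $0\le\bar\nu<\infty$, then $\limsup V_n\le\bar\nu$.*

The cited case is $\bar\nu=0$. The general case follows by applying it to $\max\{V_n-\bar\nu,0\}$.

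The next lemma is the classical asymptotic-center argument.

**Lemma 2.3.** *Let $S$ satisfy (1.2) and have a fixed point. Let $Y$ be closed and convex with $S(Y)\subset Y$. Then, for $z\in Y$,*

$$d(z,Y\cap\mathrm{Fix}(S))\le\limsup_{k\to\infty}\|S^kz-z\|\le2\,d(z,\mathrm{Fix}(S)).$$

*Proof.* For $p\in\mathrm{Fix}(S)$ we have $\|S^kz-z\|\le(2+\varpi_k)\|z-p\|$. This gives the second inequality and shows that the orbit of $z$ is bounded.

Put $\psi(w)=\limsup_k\|S^kz-w\|^2$. Since $\psi-\|\cdot\|^2$ is convex and continuous, $\psi$ has a minimizer $w_0$ on $Y$, and $\psi(w)\ge\psi(w_0)+\|w-w_0\|^2$ for $w\in Y$. Also $\psi(S^jw_0)\le(1+\varpi_j)^2\psi(w_0)$. Hence $S^jw_0\to w_0$, and continuity gives $Sw_0=w_0$. Finally, $\|z-w_0\|^2\le\psi(z)$. □

## 3. Algorithms and convergence theorems

We make the following assumptions on the data.

- The mappings $S_1,\dots,S_{N_0}:H\to H$ are nonexpansive, and $S$ satisfies (1.2) with $\{\varpi_n\}$ nonincreasing.
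- The data $\Theta_i,B_i,\alpha_i$ are as in Lemma 1.2, and $A$ is as in Lemma 2.1.
- The operator $D:H\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, and $\Delta\ne\emptyset$.

By (e), problem (1.3) has a unique solution $u^\dagger$. We fix sequences $\{\rho_n\}\subset(0,1)$ and $\{\varepsilon_n\}\subset[0,1]$ such that

$$\rho_n\to0,\qquad\sum_n\rho_n=\infty,\qquad\sup_n\varepsilon_n/\rho_n<\infty.$$

This covers the setting of [5], whose hypotheses make $\alpha F-f$ Lipschitz and strongly monotone. Monotonicity of $\{\varpi_n\}$ is only a normalization: replacing $\varpi_n$ and $\rho_n$ by $\sup_{k\ge n}\varpi_k$ and $\sup_{k\ge n}\rho_k$ preserves (1.2), (1.4) and the conditions above.

For $m\ge1$ and $y\in H$, put

$$M_my=\frac1m\sum_{i=1}^mS^iy,\qquad a_m(y)=\|y-M_my\|,\qquad r_m(y)=\max_{1\le i\le m}\|S^iy-y\|.$$

Both algorithms use the following procedure. It passes from long Cesàro means to short ones and uses no information on $\{\varpi_n\}$.

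**Procedure $\mathcal R_J$.** *Given an integer $J\ge1$ and $x\in H$, put $y^J=x$ and $K_j=(1+\min\{j,J-j\})^2$ for $0\le j\le J$. For $j=J-1,\dots,0$, let $m=2^j$ and do the following.*

1. *For each $k=1,\dots,K_j$, start at $y^{j+1}$ and apply the mapping*
$$z\mapsto\frac{y^{j+1}+kM_mz}{k+1}\tag{3.1}$$
*exactly $4k^2$ times. Call the result $z^{j,k}$.*
2. *Among $y^{j+1},z^{j,1},\dots,z^{j,K_j}$, choose $y^j$ to minimize*
$$\chi_j(z):=a_m(z)+K_j^{-2}\big(r_m(z)+\|z-y^{j+1}\|\big).$$

*Return $\mathcal R_Jx:=y^0$.*

Here and below, ties are broken by a fixed rule.

**Algorithm 3.1.** *Choose $x_0,x_1\in H$ and weights $\sigma_n\in(0,\frac12]$. For $n\ge1$, proceed as follows.*

**Step 1.** *Put $q_n=x_n+\varepsilon_n(x_n-x_{n-1})$, and compute $y_n,z_n$ from (2.1).*

**Step 2.** *Among $z_n,Gq_n,S_1q_n,\dots,S_{N_0}q_n$, let $w_n$ be farthest from $q_n$. Put $p_n=\frac12(q_n+w_n)$.*

**Step 3.** *Among the points $S^kp_n$ with $n\le k\le2n$, let $p_n'$ be farthest from $p_n$. Put*
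$$t_n=(1-\sigma_n)p_n+\sigma_np_n',\qquad x_{n+1}=t_n-\rho_nDt_n.$$

**Step 4.** *If $n=2^s$ for an integer $s\ge1$, output $v_s=\mathcal R_{2s}x_n$.*

For the analysis, set

$$\Lambda=1+\varpi_1,\qquad\lambda_i=(1+\varpi_i)^2-1,\qquad\theta_m=\frac1m\Big(1+\sum_{i=1}^m\lambda_i\Big).$$

Then $\theta_m\to0$, every power of $S$ is $\Lambda$-Lipschitz, and $M_m$ is $(1+\theta_m/2)$-Lipschitz. Moreover,

$$a_m(y)\le r_m(y)\le(1+\Lambda)\,d(y,\mathrm{Fix}(S)).\tag{3.2}$$

The first lemma reverses the left inequality in (3.2), up to a constant independent of $m$.

**Lemma 3.1.** *There are $m_0$ and $c_0$, depending only on $\{\varpi_n\}$, such that $r_m(y)\le c_0a_m(y)$ for all $m\ge m_0$ and $y\in H$.*

*Proof.* Fix an integer $P\ge512\Lambda^2$ and write $q=\lceil m/P\rceil$. Choose $m_0\ge P$ so that $4P^2\Lambda^2\lambda_q\le\frac18$ whenever $m\ge m_0$. For such $m$ we have $2q\le4m/P\le m$.

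Put $\phi(i)=\|S^iy-y\|$ and $\Phi=\max_{q\le j\le2q}\phi(j)$. For every $i\ge0$,

$$|\phi(i+q)-\phi(i)|\le\|S^iS^qy-S^iy\|\le\Lambda\Phi.$$

Hence $\phi(i)\le2\Lambda\Phi$ for $i\le2q$. Since $m\le Pq$, we also get $r_m(y)\le2P\Lambda\Phi$.

Choose $j\in[q,2q]$ with $\phi(j)=\Phi$. Applying (b) with $w=S^jy$ and with $w=y$ gives

$$\|S^jy-M_my\|^2-a_m(y)^2=\frac1m\sum_{i=1}^m\big(\|S^jy-S^iy\|^2-\phi(i)^2\big).$$

For $i\le j$ we have $\|S^jy-S^iy\|\le4\Lambda\Phi$. For $i>j$ we have $\|S^jy-S^iy\|^2\le(1+\lambda_q)\phi(i-j)^2$. The right side is therefore at most

$$\frac jm\,16\Lambda^2\Phi^2+\lambda_qr_m(y)^2\le\Big(\frac{64\Lambda^2}P+4P^2\Lambda^2\lambda_q\Big)\Phi^2\le\frac{\Phi^2}4.$$

It follows that $\Phi\le a_m(y)+\|S^jy-M_my\|\le2a_m(y)+\Phi/2$. Thus $\Phi\le4a_m(y)$, and we may take $c_0=8P\Lambda$. □

The second lemma is an approximate monotonicity inequality between Cesàro residuals of two different lengths.

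**Lemma 3.2.** *For all $m\ge1$ and $y,z\in H$,*

$$2\langle z-M_mz,y-z\rangle\le\langle y-M_{2m}y,y-z\rangle+(1+2\theta_m)r_m(y)^2+2\theta_m\|y-z\|^2.\tag{3.3}$$

*Proof.* Write $h=y-z$, $r=r_m(y)$ and $\xi_i=\langle S^iy-y,h\rangle$. Put $\omega_0=0$ and

$$\omega_j=\langle S^jz-z,h\rangle+\tfrac12r^2+\lambda_j(r^2+\|h\|^2),\qquad1\le j\le m.$$

For $0\le i\le m$ and $1\le j\le m$,

$$\begin{aligned}\|h\|^2+2\xi_{i+j}-2\langle S^jz-z,h\rangle&\le\|S^{i+j}y-S^jz\|^2\\&\le(1+\lambda_j)\|S^iy-z\|^2\\&\le\|h\|^2+2\xi_i+r^2+2\lambda_j(r^2+\|h\|^2).\end{aligned}$$

That is, $\xi_{i+j}\le\xi_i+\omega_j$. Since $\xi_0=0$, we obtain $\xi_j\le\omega_j$, and then

$$\xi_{2j}\le2\omega_j,\qquad\xi_{2j-1}\le\omega_{j-1}+\omega_j,\qquad1\le j\le m.$$

Add these inequalities and use $-\omega_m\le-\xi_m\le r\|h\|$. This gives

$$\sum_{i=1}^{2m}\xi_i\le4\sum_{j=1}^m\omega_j-\omega_m\le4\sum_{j=1}^m\omega_j+4(r^2+\|h\|^2).$$

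After division by $2m$,

$$\langle M_{2m}y-y,h\rangle\le2\langle M_mz-z,h\rangle+r^2+2\theta_m(r^2+\|h\|^2),$$

which is (3.3). □

The factor $2$ on the left of (3.3) allows each stage of $\mathcal R_J$ to nearly halve the residual.

**Lemma 3.3.** *The procedure $\mathcal R_J$ uses between $2^J$ and $c_*2^J$ evaluations of $S$, where $c_*$ is an absolute constant. There is $c_1$, depending only on $\{\varpi_n\}$, such that for every $x\in H$ and $J\ge1$ the point $v=\mathcal R_Jx$ satisfies*

$$\|v-x\|\le c_1\,d(x,\mathrm{Fix}(S)),\tag{3.4}$$

$$\|v-Sv\|\le\frac{c_1}{2^J}\exp\Big(c_1\sum_{i=0}^J\sqrt{\varpi_{2^i}}\Big)\,d(x,\mathrm{Fix}(S)).\tag{3.5}$$

*Proof.* Stage $j$ uses at most $6K_j^32^j$ evaluations. The total is at most $6\cdot2^J\sum_{i\ge1}(1+i)^62^{-i}$. Stage $J-1$ alone uses more than $2^J$ evaluations.

Below, $c$ denotes constants that depend only on $\{\varpi_n\}$ and may change from line to line. Put $E_j=\chi_j(y^j)$ for $j<J$, and $E_J=a_{2^J}(x)+r_{2^J}(x)$. Then

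$$a_{2^j}(y^j)\le E_j,\qquad r_{2^j}(y^j)\le K_j^2E_j,\qquad\|y^j-y^{j+1}\|\le K_j^2E_j,\tag{3.6}$$

the last inequality being for $j<J$. Choose $j_0$ such that $2^j\ge m_0$ and $\theta_{2^j}\le\frac14$ for all $j\ge j_0$.

**Step 1.** We estimate a stage with $j_0\le j<J$. Write

$$m=2^j,\qquad y=y^{j+1},\qquad k=\min\{K_j,\lfloor\theta_m^{-1/2}\rfloor\}.$$

Then $k\theta_m\le\min\{\frac12,\frac1k\}$ and $\frac1k\le K_j^{-1}+2\sqrt{\theta_m}$. The mapping (3.1) has Lipschitz constant at most

$$\frac{k+1/4}{k+1}\le1-\frac1{4k}.$$

Its unique fixed point $z$ satisfies $y-z=k(z-M_mz)$.

Put $a=a_{2m}(y)$ and $a'=a_m(z)$. Then $\|y-z\|=ka'$, and Lemma 3.1 gives $r_m(y)\le r_{2m}(y)\le c_0a$. By (3.3),

$$2k(a')^2\le kaa'+2c_0^2a^2+2\theta_mk^2(a')^2.$$

If $a'>a/2$, use $a^2\le2aa'$ and divide by $2ka'$ to get $(1-k\theta_m)a'\le\frac a2(1+4c_0^2/k)$. Since $(1-k\theta_m)^{-1}\le1+2/k$, in all cases

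$$a'\le\frac a2\Big(1+\frac{4c_0^2}k\Big)\Big(1+\frac2k\Big).\tag{3.7}$$

The computed point $\hat z=z^{j,k}$ satisfies $\|\hat z-z\|\le e^{-k}ka'\le a'/k$. As $I-M_m$ is $3$-Lipschitz, this and Lemma 3.1 yield

$$a_m(\hat z)\le\Big(1+\frac3k\Big)a',\qquad r_m(\hat z)\le4c_0a',\qquad\|\hat z-y\|\le2ka'.$$

Because $K_j\ge k$, we obtain $E_j\le\chi_j(\hat z)\le(1+(5+4c_0)/k)a'$. Combining this with (3.7) and $a\le E_{j+1}$ gives

$$E_j\le\tfrac12E_{j+1}\exp\big(c\,(K_j^{-1}+\sqrt{\theta_{2^j}})\big).\tag{3.8}$$

**Step 2.** If $j<\min\{j_0,J\}$, we use the candidate $y^{j+1}$. By (3.2) and (3.6),

$$E_j\le2r_{2^j}(y^{j+1})\le2K_{j+1}^2E_{j+1}\le2(1+j_0)^4E_{j+1}.$$

There are at most $j_0$ such stages. Also $\sum_jK_j^{-1}<4$, and $E_J\le2(1+\Lambda)d(x,\mathrm{Fix}(S))$. Together with (3.8), these facts give

$$E_j\le c\,2^{j-J}\exp\Big(c\sum_{i=j}^{J-1}\sqrt{\theta_{2^i}}\Big)d(x,\mathrm{Fix}(S)),\qquad0\le j\le J.\tag{3.9}$$

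**Step 3.** Only finitely many of the factors $\exp(c\sqrt{\theta_{2^i}})$, $i\ge0$, exceed $3/2$. Hence $E_j\le c(3/4)^{J-j}d(x,\mathrm{Fix}(S))$. Since $K_j^2\le(1+J-j)^4$, summing the last inequality in (3.6) proves (3.4).

The sequence $\{\lambda_i\}$ is nonincreasing, so $\theta_{2^j}\le2^{-j}(1+\sum_{i=0}^j2^i\lambda_{2^i})$. Taking square roots and summing geometric series, we find

$$\sum_{j=0}^J\sqrt{\theta_{2^j}}\le4+4\sum_{i=0}^J\sqrt{\lambda_{2^i}}\le4+4\sqrt{1+\Lambda}\sum_{i=0}^J\sqrt{\varpi_{2^i}}.$$

Since $\|v-Sv\|=a_1(y^0)\le E_0$, inequality (3.5) follows from (3.9). □

We next analyze Steps 1–3 of Algorithm 3.1, in a form that serves both convergence theorems.

**Lemma 3.4.** *Suppose that $\sigma_n\varpi_n/\rho_n\to0$. Then there are $z\in\Omega$ and $R,\Phi\ge0$ such that*

$$d(z,\mathrm{Fix}(S))\le2\sqrt{R\Phi}+2\Phi\tag{3.10}$$

*and, for every real $\mu$ with $0\le\mu\le\liminf_n\sigma_n/\rho_n$,*

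$$\frac\eta2\limsup_{n\to\infty}\|x_n-u^\dagger\|^2\le2\|Du^\dagger\|\,d(z,\Delta)-\eta R^2-\frac\mu8\Phi^2.\tag{3.11}$$

*Proof.* Write $u=u^\dagger$, and put

$$\Phi_n=\|p_n'-p_n\|,\qquad h_n=\tfrac14\|w_n-q_n\|^2+\tfrac{\sigma_n}2\Phi_n^2,\qquad d_n=\|x_n-x_{n-1}\|.$$

**Step 1.** We derive a recursion. By (2.2) and nonexpansiveness, $\|w_n-u\|\le\|q_n-u\|$. Also $\|p_n'-u\|^2\le(1+\lambda_n)\|p_n-u\|^2$. Using (a) twice, together with $\sigma_n\le\frac12$, we get

$$\|t_n-u\|^2\le(1+\sigma_n\lambda_n)\|q_n-u\|^2-h_n,\qquad\|t_n-q_n\|^2\le2h_n.\tag{3.12}$$

Strong monotonicity of $D$ and the triangle inequality give

$$\|x_{n+1}-u\|^2\le(1-2\eta\rho_n)\|t_n-u\|^2+2\rho_n\langle Du,u-t_n\rangle+\rho_n^2\|Dt_n\|^2,$$

$$d_{n+1}^2\le3\varepsilon_n^2d_n^2+6h_n+3\rho_n^2\|Dt_n\|^2.$$

Let $V_n=\|x_n-u\|^2+\frac1{24}d_n^2$. Since $\|Dt_n\|^2\le2\|Du\|^2+2\kappa^2\|t_n-u\|^2$, for large $n$ we have

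$$\begin{aligned}V_{n+1}\le{}&(1-\tfrac34\eta\rho_n)\|t_n-u\|^2+\tfrac14h_n+\tfrac18\varepsilon_n^2d_n^2\\&+\rho_n\big(2\langle Du,u-t_n\rangle-\eta\|t_n-u\|^2+3\rho_n\|Du\|^2\big).\end{aligned}$$

In the first term, insert (3.12) and

$$\|q_n-u\|^2\le\Big(1+\frac{\eta\rho_n}8\Big)\|x_n-u\|^2+\Big(1+\frac8{\eta\rho_n}\Big)\varepsilon_n^2d_n^2.$$

Because $\sigma_n\lambda_n=o(\rho_n)$, the resulting coefficient of $\|x_n-u\|^2$ is $1-\frac58\eta\rho_n+o(\rho_n)$. The coefficient of $d_n^2$ tends to $0$, and that of $h_n$ tends to $-\frac34$. Therefore, for large $n$,

$$V_{n+1}\le(1-\tfrac12\eta\rho_n)V_n+\rho_n\big(b_n+3\rho_n\|Du\|^2\big),$$

where

$$b_n:=2\langle Du,u-t_n\rangle-\eta\|t_n-u\|^2-\frac{h_n}{4\rho_n}.$$

Put $b=\limsup b_n$, and note that $b\le\|Du\|^2/\eta$. Lemma 2.2 gives

$$\frac\eta2\limsup_{n\to\infty}\|x_n-u\|^2\le\max\{b,0\}.\tag{3.13}$$

If $b\le0$, the lemma holds with $z=u$ and $R=\Phi=0$. Assume from now on that $b>0$.

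**Step 2.** Pass to a subsequence along which $b_n\to b$. By the definition of $b_n$, along this subsequence $\{t_n\}$ is bounded and $h_n=O(\rho_n)$. Hence $w_n-q_n$, $p_n-q_n$ and $t_n-q_n$ tend to $0$. By (3.2), $\{\Phi_n\}$ is bounded. After a further extraction,

$$q_n,\ p_n,\ t_n\rightharpoonup z,\qquad\|p_n-z\|\to R,\qquad\Phi_n\to\Phi.$$

The choice of $w_n$ shows that $q_n-Gq_n$, $q_n-S_rq_n$ and $q_n-z_n$ tend to $0$. Then (2.2) gives $q_n-y_n\to0$. By (d) and Lemma 2.1, $z\in\Omega$.

**Step 3.** Fix $k\ge1$. For $n\ge k$,

$$\|S^kp_n-p_n\|\le\|S^kp_n-S^{k+n}p_n\|+\|S^{k+n}p_n-p_n\|\le(2+\varpi_k)\Phi_n.$$

By (c), taking limits along the subsequence,

$$R^2+\|z-S^kz\|^2=\lim\|p_n-S^kz\|^2\le\big((2+\varpi_k)\Phi+(1+\varpi_k)R\big)^2.$$

Thus $\limsup_k\|z-S^kz\|^2\le4R\Phi+4\Phi^2$. Lemma 2.3 with $Y=H$ now gives (3.10).

By (1.3),

$$\langle Du,u-z\rangle\le\langle Du,P_\Delta z-z\rangle\le\|Du\|\,d(z,\Delta).$$

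Also $\lim\|t_n-u\|^2\ge R^2$ by (c), and $\liminf h_n/(4\rho_n)\ge\mu\Phi^2/8$ along the subsequence. Hence $b$ is at most the right side of (3.11), and (3.13) completes the proof. □

We measure work by the total number of evaluations of $S$, so that computing $S^kx$ counts as $k$ evaluations. Let $\bar v_N$ be the last output completed within the first $N$ evaluations, with $\bar v_N=x_1$ before the first output.

**Theorem 3.1.** *Let the standing assumptions hold, and suppose that*

$$\rho_n/\sigma_n\to0,\qquad\sigma_n\varpi_n/\rho_n\to0.\tag{3.14}$$

*Then Algorithm 3.1 satisfies $x_n\to u^\dagger$ and $\bar v_N\to u^\dagger$. Moreover,*

$$\|\bar v_N-S\bar v_N\|=o\bigg(\frac1N\exp\Big(c_1\sum_{0\le i\le\log_2N}\sqrt{\varpi_{2^i}}\Big)\bigg).\tag{3.15}$$

*In particular:*

*(i) $\|\bar v_N-S\bar v_N\|\le N^{-1+o(1)}$, however slowly $\varpi_n$ tends to $0$;*

*(ii) $\|\bar v_N-S\bar v_N\|=o(1/N)$ if $\sum_n\sqrt{\varpi_n}/n<\infty$.*

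*Proof.* By (3.14), inequality (3.11) holds for every $\mu\ge0$. Its left side is nonnegative, so $\Phi=0$. Then (3.10) gives $z\in\Delta$, and (3.11) gives $x_n\to u^\dagger$. By (3.4),

$$\|v_s-u^\dagger\|\le(1+c_1)\|x_{2^s}-u^\dagger\|\to0.$$

Step 3 uses $2n$ evaluations of $S$ at iteration $n$. By Lemma 3.3, the total number of evaluations needed to complete $v_s$ lies between $4^s$ and an absolute multiple of $4^s$. Thus, if $v_s$ is the last output within $N$ evaluations, then $4^s\le N\le c4^s$. Apply (3.5) with $J=2s$, and use

$$d(x_{2^s},\mathrm{Fix}(S))\le\|x_{2^s}-u^\dagger\|\to0.$$

This proves (3.15).

Since $\varpi_{2^i}\to0$, the sum in (3.15) is $o(\log N)$, which proves (i). Under the hypothesis of (ii), that sum is bounded, by Cauchy's condensation test. □

For $\sigma_n=\frac12$, condition (3.14) is exactly (1.4). More generally, suppose that a positive null sequence $\bar\varpi_n\ge\varpi_n$ is known. Then $\sigma_n=\min\{\frac12,\rho_n/\sqrt{\bar\varpi_n}\}$ satisfies (3.14) for every admissible $\{\rho_n\}$.

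We now turn to the case in which nothing is known about the decay of $\varpi_n$. Suppose instead that we know a function $\Gamma:(0,\infty)\to(0,\infty)$ such that

$$d(z,\Delta)\le\delta+\Gamma(\delta)\,d(z,\mathrm{Fix}(S)),\qquad\forall z\in\Omega,\ \delta>0.\tag{R}$$

This condition concerns only the relative position of the two sets. It does not require $\|z-Sz\|$ to control $d(z,\mathrm{Fix}(S))$. It holds with $\Gamma\equiv1$ if $\mathrm{Fix}(S)\subset\Omega$. By Lemma 2.3, it holds with $\Gamma\equiv2$ if $S(\Omega)\subset\Omega$.

**Algorithm 3.2.** *For $i\ge1$, put*

$$\delta_i=\frac{2^{-i}}\kappa,\qquad\Gamma_i=\Gamma\Big(\frac{\eta\delta_i^2}{12}\Big),\qquad\mu_i=\frac{12}{\eta\delta_i^2}\Big(4\Gamma_i+\frac{6\Gamma_i^2}{\eta\delta_i}\Big)^2.$$

*Let $\{x_n^i\}_n$ be generated from $x_0,x_1$ by Steps 1–3 of Algorithm 3.1, with $\sigma_n=\min\{\frac12,\mu_i\rho_n\}$. For $s=1,2,\dots$, proceed as follows.*

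**Step 1.** *Compute $X_s^i=x^i_{2^s}$ for $1\le i\le s$, and put $g_s=1+\|DX_s^1\|$.*

**Step 2.** *Let $i(s)$ be the largest $i\le s$ such that*

$$\|X_s^i-X_s^l\|\le5\delta_lg_s\qquad\text{for all }1\le l\le i.\tag{3.16}$$

**Step 3.** *Output $v_s=\mathcal R_{3s}X_s^{i(s)}$.*

The index $i=1$ always satisfies (3.16), so $i(s)$ is defined.

**Theorem 3.2.** *Let the standing assumptions and (R) hold. With no relation assumed between $\{\varpi_n\}$ and the parameters, Algorithm 3.2 satisfies $\bar v_N\to u^\dagger$. It also satisfies (3.15) and conclusions (i) and (ii) of Theorem 3.1.*

*Proof.* Put $g=1+\|Du^\dagger\|$.

**Step 1.** We show that, for each $i$,

$$\limsup_{n\to\infty}\|x_n^i-u^\dagger\|\le\delta_ig.\tag{3.17}$$

In the $i$th run, $\sigma_n/\rho_n=\mu_i$ for large $n$. Hence $\sigma_n\varpi_n/\rho_n\to0$, and Lemma 3.4 applies with $\mu=\mu_i$. Use (R), (3.10) and

$$4\Gamma_i\sqrt{R\Phi}\le\frac23\eta\delta_iR+\frac{6\Gamma_i^2}{\eta\delta_i}\Phi.$$

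The right side of (3.11) is then at most

$$\frac{g\eta\delta_i^2}6+\Big[\frac23g\eta\delta_iR-\eta R^2\Big]+\Big[g\Big(4\Gamma_i+\frac{6\Gamma_i^2}{\eta\delta_i}\Big)\Phi-\frac{\mu_i}8\Phi^2\Big].$$

Maximize the two brackets over $R$ and $\Phi$. Since $g\ge1$, the total is at most

$$\Big(\frac16+\frac19+\frac16\Big)\eta\delta_i^2g^2\le\frac\eta2\delta_i^2g^2.$$

This proves (3.17).

**Step 2.** Since $\kappa\delta_1=\frac12$, inequality (3.17) gives $\limsup_s|g_s-g|\le g/2$. Fix $i$. For each $l\le i$,

$$\limsup_{s\to\infty}\|X_s^i-X_s^l\|\le2\delta_lg<\liminf_{s\to\infty}5\delta_lg_s.$$

Thus $i$ satisfies (3.16) for large $s$, and so $i(s)\ge i$. Applying (3.16) to $i(s)$ with $l=i$, we obtain

$$\limsup_{s\to\infty}\|X_s^{i(s)}-u^\dagger\|\le\tfrac{15}2\delta_ig+\delta_ig.$$

Letting $i\to\infty$ shows that $X_s^{i(s)}\to u^\dagger$. By (3.4), $v_s\to u^\dagger$.

**Step 3.** Up to index $2^s$, the first $s$ runs use at most $2s4^s\le2\cdot8^s$ evaluations of $S$. By Lemma 3.3, completing $v_s$ takes between $8^s$ and an absolute multiple of $8^s$ evaluations in total. The residual estimates now follow from (3.5) with $J=3s$, as in Theorem 3.1. □

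In both algorithms, the other operators are evaluated $O(N)$ times during the first $N$ evaluations of $S$, because Lemma 2.1 bounds the length of the line search.

When $S$ is the only constraint, no additional hypothesis remains.

**Corollary 3.1.** *Fix $w\in H$. There is one deterministic algorithm, using only evaluations of $S$, such that for every asymptotically nonexpansive $S:H\to H$ with a fixed point,*

$$\bar v_N\to P_{\mathrm{Fix}(S)}w,\qquad\|\bar v_N-S\bar v_N\|\le N^{-1+o(1)}.$$

*The residual is $o(1/N)$ whenever (1.2) holds with a nonincreasing sequence satisfying $\sum\sqrt{\varpi_n}/n<\infty$.*

*Proof.* In Theorem 3.2, take $C=H$, $A=B_i=0$, $\Theta_i=0$, $S_r=I$, $Dx=x-w$ and $\Gamma\equiv1$. □

Finally, we establish the limits of these results. Take $A=B_i=0$, $\Theta_i=0$ and $S_r=I$, so that $\Delta=C\cap\mathrm{Fix}(S)$. A *deterministic method* knows $C$ completely. In round $n$ it produces an output $v_n$ and a query $\xi_n$, which may be arbitrary functions of $S\xi_1,\dots,S\xi_{n-1}$. Our algorithms have this form if each output is repeated until the next one is ready.

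**Theorem 3.3.** *Let $H=\mathbf R\times\mathbf R^2\times\ell^2$, and let $\{\delta_n\}$ be any positive null sequence.*

*(i) There is a closed convex set $C$ with the following property. For every deterministic method, there is an affine asymptotically nonexpansive $S$ with $\Delta\ne\emptyset$ for which $\{v_n\}$ does not converge weakly to a point of $\Delta$. This instance satisfies (R) for some function $\Gamma$.*

*(ii) Let $C=H$. For every deterministic method, there is an affine nonexpansive $S$ with a fixed point such that $\|v_n-Sv_n\|\ge\delta_n/n$ for infinitely many $n$.*

*(iii) There is a hyperplane $C$ with the following property. For every deterministic method, there is an affine asymptotically nonexpansive $S$ with $\emptyset\ne\mathrm{Fix}(S)\subset C$ such that $\|v_n-Sv_n\|+d(v_n,C)\ge\delta_n$ for infinitely many $n$.*

*Proof.* **Step 1.** We define a family of mappings. Call data $(\pi_k,g_k)_{k\ge1}$ *admissible* if the numbers $\pi_k$ are positive and nonincreasing, $g_k\in\mathbf R^2$, and $\sum(\pi_k^2+|g_k|^2)<\infty$. Given an orthonormal sequence $\{e_k\}$ in $\ell^2$, put

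$$Uz=\sum_k\frac{\pi_{k+1}}{\pi_k}\langle z,e_k\rangle e_{k+1},\qquad Tz=\pi_1e_1+Uz,\qquad Wz=\sum_k\langle z,e_k\rangle g_k,$$

and define

$$S(\tau,w,z)=(\tau,Wz,Tz).\tag{3.18}$$

We have $\|U\|\le1$, and $U^{n-1}z$ is orthogonal to $e_1,\dots,e_{n-1}$. Since $S^n(\tau,w,z)=(\tau,WT^{n-1}z,T^nz)$, the squared Lipschitz constant of $S^n$ is at most $1+\sum_{k\ge n}|g_k|^2$. Thus $S$ is affine and asymptotically nonexpansive. Solving $Tz=z$ coordinate by coordinate gives

$$\mathrm{Fix}(S)=\mathbf R\times\{w^*\}\times\{z^*\},\qquad w^*=\sum_k\pi_kg_k,\qquad z^*=\sum_k\pi_ke_k.$$

Fix a method. For given admissible data, we choose $\{e_k\}$ while the method runs. Start with a fixed unit vector $e_1$. In round $n$, choose by a fixed rule a unit vector $e_{n+1}$ orthogonal to $e_1,\dots,e_n$ and to the $\ell^2$-components of $v_1,\xi_1,\dots,v_n,\xi_n$. Answer the query using (3.18), with the sums truncated at $k=n$.

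The omitted terms vanish by the choice of the later vectors, so all answers agree with the resulting mapping $S$. Moreover,

$$v_n\text{ and }Sv_n\text{ depend only on }(\pi_k,g_k)_{k\le n+1}.\tag{3.19}$$

**Step 2.** We prove (ii). Take $g_k=0$ for all $k$, so that $S$ is nonexpansive. Let $z$ be the $\ell^2$-component of $v_n$. Since $z\perp e_{n+1}$, telescoping gives

$$\sum_{k=1}^{n+1}\frac{\langle z-Tz,e_k\rangle}{\pi_k}=\frac{\langle z,e_{n+1}\rangle}{\pi_{n+1}}-1=-1.$$

By the Cauchy–Schwarz inequality, $\|v_n-Sv_n\|\ge\pi_{n+1}/\sqrt{n+1}$.

Choose $n_1<n_2<\cdots$ with $\delta_{n_j}\le2^{-j}$, and define $\pi_k>0$ by

$$\pi_k^2=\sum_{j:\,n_j+1\ge k}\frac{4^{1-j}}{n_j+1}.$$

These data are admissible, and $\|v_{n_j}-Sv_{n_j}\|\ge2^{1-j}/(n_j+1)\ge\delta_{n_j}/n_j$.

**Step 3.** For (i) and (iii), we construct the data in stages. Put

$$w^0=0,\qquad w^j=(4^{-j},16^{-j})\quad(j\ge1).$$

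Then $|w^j-w^{j-1}|\le8\cdot4^{-j}$. At stage $j$, a finite initial segment of the data has been fixed. Append a block of $m_j$ indices on which

$$\pi_k=\frac{2^{-j}}{\sqrt{m_j}},\qquad g_k=\frac{2^j(w^j-w^{j-1})}{\sqrt{m_j}},$$

with $m_j$ large enough to keep $\{\pi_k\}$ nonincreasing. The sums over this block satisfy

$$\sum\pi_kg_k=w^j-w^{j-1},\qquad\sum\pi_k^2=4^{-j},\qquad\sum|g_k|^2\le64\cdot4^{-j}.$$

After the block, continue indefinitely with $\pi_k=\pi_{k-1}/2$ and $g_k=0$. This tail contributes at most $4^{-j}$ to $\sum\pi_k^2$. Call the resulting mapping the $j$th *provisional mapping*. It has $w^*=w^j$.

We will select a round $n_j$ larger than the last index of the block. We then fix the provisional data up to index $n_j+1$, discard the rest, and pass to stage $j+1$.

The final data are admissible, and the final mapping has $w^*=\lim_jw^j=0$. By (3.19), the points $v_{n_j}$ and $Sv_{n_j}$ are the same for the final mapping as for the $j$th provisional one.

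**Step 4.** We prove (i). Let $\tau_j\in\{0,1\}$ be the parity of $j$. Let $C_0\subset\mathbf R\times\mathbf R^2$ be the convex hull of the compact set

$$\{(\tau_j,w^j):j\ge1\}\cup\{(0,0),(1,0)\},$$

and put $C=C_0\times\ell^2$. The affine function

$$(\tau,w)\mapsto w_2-2\cdot4^{-j}w_1+16^{-j}$$

is nonnegative on the generating set and vanishes there only at $(\tau_j,w^j)$. Hence, for the $j$th provisional mapping, $\Delta$ is the single point $(\tau_j,w^j,z^*)$.

If the outputs fail to converge weakly to this point for some $j$, we have the required instance. Otherwise, choose each $n_j$ so that the first coordinate of $v_{n_j}$ is within $\frac14$ of $\tau_j$. For the final mapping,

$$\Delta=[0,1]\times\{0\}\times\{z^*\}\ne\emptyset,$$

but the first coordinates of the outputs do not converge.

To verify (R) for any of these instances, let $Z=\mathbf R\times\{w^*\}$ and $\delta>0$. On the compact set of points of $C_0$ at distance at least $\delta$ from $C_0\cap Z$, the distance to $Z$ is bounded away from $0$. Thus there is $\Gamma'>0$ such that

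$$d(x',C_0\cap Z)\le\delta+\Gamma'd(x',Z),\qquad\forall x'\in C_0.$$

Adding the distance in the $\ell^2$-component gives (R) with $\Gamma(\delta)=\Gamma'+1$.

**Step 5.** We prove (iii) with $C=\{(\tau,w,z):w_1=0\}$. We claim that, for the $j$th provisional mapping,

$$\liminf_{n\to\infty}\big(\|v_n-Sv_n\|+d(v_n,C)\big)>0.$$

Suppose that this expression tends to $0$ along a subsequence. The $\ell^2$-components $z_n$ of $v_n$ then satisfy $z_n-Tz_n\to0$. By induction on $k$, $\langle z_n,e_k\rangle\to\pi_k$ for each $k$. Only finitely many $g_k$ are nonzero, so $Wz_n\to w^j$. The middle component of $v_n$ therefore tends to $w^j$, and $d(v_n,C)\to4^{-j}$. This is a contradiction.

Since $\delta_n\to0$, we can choose $n_j$ so that the expression is at least $\delta_{n_j}$ in round $n_j$. The final mapping inherits all these inequalities. It has $w^*=0$, so its fixed points lie in $C$. □

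**Remark 3.1.** The results compare with earlier work as follows.

(i) Theorem 3.1 covers the data of [5, Theorems 3.1 and 3.2], with a different algorithm that has no implicit step involving $G$. It replaces the equivalence (1.5) by convergence. Since $\|S^{k+1}v-S^kv\|\le\Lambda\|Sv-v\|$, the first quantity in (1.5), evaluated at our outputs, obeys the rate (3.15). Avoiding asymptotic regularity is known for a single mapping [13, 22]. The main point of Theorem 3.1 is the rate.

(ii) For the problem of finding a point with small $S$-residual in a Hilbert space, the order $N^{-1/4}$ obtained from [15] is improved to $o(1/N)$. At the same time, $\sum\varpi_n<\infty$ is relaxed to $\sum\sqrt{\varpi_n}/n<\infty$. The optimal exponent for nonexpansive mappings [17, 19, 20] thus persists for all asymptotically nonexpansive ones.

(iii) Unlike the methods in [5, 6, 13, 22], Algorithm 3.2 does not depend on $\{\varpi_n\}$. By Theorem 3.3(i), knowledge of $\Gamma$ cannot be replaced by its mere existence.

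(iv) Several ingredients are borrowed. The descent step is Yamada's [24], and Cesàro means were used for these mappings in [12, 22]. Lemma 3.2 is modeled on the two-step-size comparisons of nonlinear semigroup theory [14]. Moving the anchor between regularized problems is familiar from recursive regularization [1]. Rule (3.16) is a form of Lepskii's principle [16]. Step 1 of Theorem 3.3 uses the resisting-oracle technique of [18], and part (ii) is a variant of the known $1/N$ lower bound [19]. To our knowledge, Lemma 3.3, the rate (3.15), Theorem 3.2 and parts (i) and (iii) of Theorem 3.3 are new.

## 4. Examples

The following example shows that arbitrarily slow decay occurs within our assumptions. Let $H=\mathbf R\times\mathbf R\times\ell^2$ and $C=[-2,4]\times\mathbf R\times\ell^2$. Take $\Theta_1=\Theta_2=0$, $\alpha_1=\alpha_2=1$ and $N_0=1$. For $x=(\tau,w,z)$, put

$$Ax=(\max\{\tau-1,0\},0,0),\qquad B_1x=B_2x=(\min\{\tau,0\},0,0),$$

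$$S_1x=(|\tau|,w,z),\qquad Dx=x-(2,0,0).$$

The operator $A$ is monotone, Lipschitz and sequentially weakly continuous. Each $B_i$ is $1$-inverse strongly monotone, and $S_1$ is nonexpansive. Direct calculation gives $\Omega=[0,1]\times\mathbf R\times\ell^2$.

Let $\{\lambda_n\}$ be any nonincreasing null sequence, and define $g\in\ell^2$ by $g_k=(\lambda_k-\lambda_{k+1})^{1/2}$. With $U$ the right shift on $\ell^2$, put

$$S(\tau,w,z)=(\tau,\langle g,z\rangle,Uz).$$

Since $U^{n-1}$ is an isometry onto the sequences supported on $\{k\ge n\}$,

$$\|S^n\|^2=1+\sum_{k\ge n}g_k^2=1+\lambda_n.$$

The best constants in (1.2) are therefore $\varpi_n=\sqrt{1+\lambda_n}-1$. We have

$$\Delta=[0,1]\times\{0\}\times\{0\},\qquad u^\dagger=(1,0,0).$$

(i) Let $\lambda_n=(\ln(n+2))^{-3}$. Then $\sum\varpi_n=\infty$, while $\sum\sqrt{\varpi_n}/n<\infty$. With $\rho_n=\varepsilon_n=1/\ln(n+2)$ and $\sigma_n=\frac12$, Theorem 3.1 gives $\bar v_N\to u^\dagger$ and $\|\bar v_N-S\bar v_N\|=o(1/N)$.

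(ii) For any prescribed $\{\rho_n\}$, the choice $\lambda_n=\sup_{k\ge n}\rho_k$ violates (1.4). So no single parameter sequence in [5] covers this whole family. However, $S(\Omega)\subset\Omega$ for every $\{\lambda_n\}$. Hence Algorithm 3.2, with $\Gamma\equiv2$ and $\rho_n=\varepsilon_n=1/(n+1)$, converges to $u^\dagger$ for every member of the family, with residual at most $N^{-1+o(1)}$.

## 5. Conclusions

We have given two strongly convergent algorithms for problem (1.3) under the hypotheses of [5] on the data. The first has parameters matched to the decay of $\varpi_n$, and the second uses a known regularity bound instead. In infinite dimensions, no deterministic method works on all instances without either kind of information. Both algorithms reduce the residual of $S$ at the rate $N^{-1+o(1)}$, and at the optimal rate $o(1/N)$ when $\sum\sqrt{\varpi_n}/n<\infty$.

These rates concern the residual of $S$ only. We claim no rate for the distance to $u^\dagger$ or for the other constraints, and Theorem 3.3(iii) excludes a joint rate independent of $\{\varpi_n\}$. The constants in Lemma 3.3 are large and have not been optimized. We do not know whether residual $O(1/N)$ can be attained for every asymptotically nonexpansive mapping.
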